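\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\der}{\operatorname{der}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{Superlinear Lower Bounds for Deterministic Counting\\
in Anonymous Dynamic Networks with Narrow Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of congestion in anonymous dynamic networks with undirected links. A known number $\ell$ of the $n$ nodes are distinguished, nodes learn their degrees only after sending, and every node must irrevocably output $n$. With unbounded messages about $2n$ rounds suffice. With short messages all known deterministic algorithms are much slower, but to our knowledge no superlinear lower bound was known, even for messages of one bit.

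We prove that deterministic counting with one-bit messages takes $\Omega((n/\log n)^{3/2})$ rounds for every $1\le\ell\le n/2$, and so with a unique leader. For messages of $b\le\frac14\log n$ bits we prove a bound of $\Omega(\ell\sqrt n/(4^b\log^{3/2}n))$ when $\sqrt n\le\ell\le n/2$ and $n,\ell$ are multiples of $4$. Both bounds allow unlimited memory and hold even for computing an upper bound on $n$.

We also show that if neither $n$ nor $\ell$ is known, deterministic algorithms gain little from coding. Delivering all inputs of $2\log n$ bits, without ever reporting a false one, takes $n^2/\operatorname{polylog}n$ rounds as soon as either the messages or the memory have $O(\log n)$ bits. This is tight up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

In an anonymous dynamic network, $n$ nodes without identifiers broadcast to their neighbors in synchronous rounds, while an adversary changes the links. A known number $\ell\ge1$ of the nodes, called \emph{supervisors} or leaders, carry a mark. The basic problem is \textsc{Counting}, that is, determining $n$. It is the special case of \textsc{All-to-all Communication} in which all inputs are equal.

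With unrestricted messages the problem is well understood. History trees solve it in $2n-1$ rounds~\cite{DV26}, and with one supervisor $2n-O(1)$ rounds are necessary~\cite{DV22}. Kowalski and Mosteiro~\cite{KM22} introduced Anonymous Dynamic Congested Systems (ADCS), where messages and memory are short, and gave an algorithm with a large polynomial running time. They asked for stronger lower bounds, and suggested that the ability to process history trees might give a provable advantage. The upper bounds have since dropped to about $n^3$, even for one-bit messages~\cite{DV25,BEF26,CDM26}. The lower bound for \textsc{Counting} has remained the linear one, which makes no use of congestion.

There is a reason for this. Superlinear bounds in dynamic networks usually assume that the algorithm only forwards tokens, or rely on the output being long. A counting algorithm has no tokens to forward and outputs only $\log n$ bits. Undirected links also give it conservation laws, which all mass-distribution algorithms exploit. Does congestion make counting slower at all? We show that, for sufficiently narrow links, it does so by a polynomial factor.

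\parhead{Our Contributions and Approach}
All results concern deterministic algorithms with irrevocable outputs, on undirected graphs, where nodes learn their degrees only after sending. We state them for networks that are connected in every round. With the connectivity parameter $\cT$ of~\cite{KM22}, each bound is multiplied by $\cT$.
\begin{enumerate}
\item With one-bit messages, \textsc{Counting} takes $\Omega((n/\log n)^{3/2})$ rounds for every $1\le\ell\le n/2$ (Theorem~\ref{thm:count}(a)).
\item With messages of $b\le\frac14\log n$ bits, it takes $\Omega(\ell\sqrt n/(4^b\log^{3/2}n))$ rounds, if $\sqrt n\le\ell\le n/2$ and $n,\ell$ are multiples of $4$ (Theorem~\ref{thm:count}(b)). Hence an algorithm that runs in linear time for every $\ell$, as history trees do, needs messages of at least $(\frac14-o(1))\log n$ bits.
\item Suppose that neither $n$ nor $\ell$ is known. Then delivering the set of inputs, each of $2\log n$ bits, takes $n^2/\operatorname{polylog}n$ rounds if the messages or the memory have $O(\log n)$ bits (Theorem~\ref{thm:deliver}). The task takes $O(n^2)$ rounds under both restrictions and $O(n)$ rounds under neither.
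\end{enumerate}
The first two bounds allow unlimited memory and apply to computing any upper bound on $n$. They do not cover logarithmic messages with a large constant, and for a unique leader they cover only one-bit messages. The third bound covers every constant but needs $\ell$ to be unknown. Table~\ref{tab} compares the bounds for \textsc{Counting}.

\begin{table}[htbp]
\centering
\begin{tabular}{c|c|c|c|c}
Ref & Supervisors & Message size & Memory & Rounds\\
\hline
this work & $1\le\ell\le n/2$ & $1$ & no limit & $\Omega((n/\log n)^{3/2})$\\
this work & $\sqrt n\le\ell\le n/2$ & $b\le\frac14\log n$ & no limit & $\Omega(\ell\sqrt n/(4^b\log^{3/2}n))$\\
\cite{DV22} & $\ell=1$ & no limit & no limit & at least $2n-O(1)$\\
\hline
\cite{DV26} & any $\ell$ & no limit & no limit & at most $2n-1$\\
\cite{KM22} & $\ell<n$ & $O(\log n)$ & $O(\log n)$ & $\widetilde O(n^{5+\epsilon}/\ell)$\\
\cite{BEF26} & $\ell=1$ & $O(\log n)$ & $O(\log n)$ & $O(n^3\log n)$\\
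\cite{DV25} & $\ell=1$ & $O(\log n)$ & no limit & $O(n^3)$\\
\cite{CDM26} & any $\ell$ & $O(\log n)$ & no limit & $O(n^3)$\\
\cite{CDM26} & any $\ell$ & $1$ & no limit & $O(n^3\log n)$
\end{tabular}
\caption{Deterministic \textsc{Counting} in always-connected undirected networks with known $\ell$. Sizes are in bits. In the second row, $n$ and $\ell$ are multiples of $4$.}
\label{tab}
\end{table}

To prove the counting bounds, we build an execution on $n$ nodes that some node cannot tell from an execution on arbitrarily many nodes. In the larger execution a node can be heard by a huge crowd, because it learns its degree too late to warn anybody. Afterwards it must be kept out of sight. Nodes that carry information from the supervisors are in limited supply, so this can be done only $O(n)$ times, whereas such nodes speak in each of almost $n^{3/2}$ rounds.

The adversary therefore splits the listeners into about $\sqrt n$ groups and passes each of these messages to a random group. It arranges the links so that groups influence one another only through messages sent by many nodes. Such messages have a short joint description. A covering inequality then shows that one small set of the scarce messages explains the behavior of all groups at once.

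\parhead{Roadmap}
Section~\ref{sec:rel} reviews earlier work, Section~\ref{sec:model} fixes the model, and Section~\ref{sec:prel} develops two tools. Section~\ref{sec:count} describes the adversary and proves the counting bounds, using a theorem established in Section~\ref{sec:explain}. Section~\ref{sec:deliver} treats unknown $\ell$.

\section{Related Work}
\label{sec:rel}

\textsc{Counting} in anonymous dynamic networks was introduced in~\cite{MCS13} and first solved in polynomial time in~\cite{KM20}. Di Luna and Viglietta obtained linear time with history trees~\cite{DV22,DV26} and cubic time with logarithmic messages~\cite{DV25}. Logarithmic memory is treated in~\cite{KM22,BEF26}.

The work closest to ours concerns one-bit messages, introduced by Blanc, Di Luna and Viglietta~\cite{BDV26}. Their lower bound is for reporting many distinct inputs. It rests on the length of the output and does not apply to \textsc{Counting}. Castronuovo, Dennunzio and Margara~\cite{CDM26} count with one-bit messages in $O(n^3\log n)$ rounds and compute an upper bound on $n$ in $O(n^3)$ rounds. Their lower bounds concern their own transfer rules. Both~\cite{CDM26} and~\cite{BEF26} note that a node of unexpectedly high degree can create spurious mass. We turn this effect into a lower bound.

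For token dissemination, Kuhn, Lynch and Oshman~\cite{KLO10} proved an $\Omega(n\log n)$ bound for token-forwarding algorithms, and Dutta et al.~\cite{DPRSV13} raised it to $\Omega(n^2/\log n)$. Haeupler and Kuhn~\cite{HK12} extended the latter argument to several tokens per message. These bounds do not cover coding, which can help~\cite{HK11}. Theorem~\ref{thm:deliver} reduces arbitrary algorithms to token forwarding, and its last step is the free-edge adversary of~\cite{DPRSV13,HK12}. The idea of linking nodes that send equal messages also comes from~\cite{DPRSV13,BDV26}.

Fooling anonymous nodes with a larger network made of copies goes back to Angluin~\cite{A80}. Our covering inequality is proved by Talagrand's induction method~\cite{T95} and is close in spirit to the spread lemma of~\cite{ALWZ21}. We also use the halving algorithm of online learning~\cite{L88}.

\section{Problem and Model}
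\label{sec:model}

We use the network model of~\cite{KM22}. There are $n$ nodes, of which $\ell$ are supervisors and the others are \emph{supervised}. In each round the links form a simple undirected graph. Every node sends one message to all its neighbors, without knowing how many there are, and receives the multiset of their messages. The network is \emph{$\cT$-connected} if, within any $\cT$ consecutive rounds, every node reaches every other by a path whose links appear in non-decreasing rounds. Nodes know $\cT$ but not $n$. They know $\ell$, except in Section~\ref{sec:deliver}. Logarithms are to base $2$.

The \emph{type} of a node consists of its supervisor bit and its input. A \emph{history of length $t$} is a type together with the multisets $N_1,\dots,N_t$ received in rounds $1,\dots,t$. A deterministic algorithm assigns to each history the message sent in round $t+1$ and the outputs written so far. On histories that never occur, we define these arbitrarily. Outputs cannot be revoked.

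An algorithm \emph{uses $b$-bit messages} for given $n$ and $\ell$ if, in all executions with these parameters, the messages belong to a fixed set $\Sigma$ of size $M=2^b$. Nodes keep sending after they output. This includes algorithms in which all nodes halt together, since halted nodes may send a dummy message.

In the \textsc{Size Bound} problem all inputs are equal, and every node must output an integer that is at least $n$. Any algorithm for \textsc{Counting}, or for the \textsc{All-to-all Communication} problem of~\cite{KM22}, solves \textsc{Size Bound}.

In the \textsc{Input Delivery} problem every node must eventually output each value that is the input of some node, and must never output any other value. Repetitions are allowed, and neither multiplicities nor termination are required. The running time is the number of rounds until every node has output every input.

\begin{observation}
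\label{obs:T}
If a problem needs more than $R$ rounds on always-connected networks, then under the same restrictions it needs more than $\cT R$ rounds on $\cT$-connected networks.
\end{observation}
\begin{proof}
Inserting $\cT-1$ rounds without links before each round of an always-connected network gives a $\cT$-connected network. Nodes can simulate the inserted rounds locally.
\end{proof}

From now on all networks are connected in every round, and all multisets in a history are nonempty.

\section{Preliminaries}
\label{sec:prel}

\subsection{Building Larger Networks}

Fix an algorithm, a number $R$ of rounds, and a set $\cU$ of types that may be added to a network at will. A \emph{signal} is a pair $(t,m)$ of a round $t\le R$ and a message $m$.

For a set $H$ of signals, we define the set $\der(H)$ of \emph{derivable} signals by induction on the round. A history is \emph{$H$-supported} if its type is in $\cU$ and, for every message $m$ in each of its multisets $N_i$,
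\begin{itemize}
\item $(i,m)\in\der(H)$, or
\item $(i,m)\in H$ and $m$ occurs at most three times in $N_i$.
\end{itemize}
The signal $(t,m)$ is in $\der(H)$ if some $H$-supported history of length $t-1$ sends $m$. We write $\cl(H)=H\cup\der(H)$. Both $\der$ and $\cl$ are monotone in $H$.

\begin{observation}
\label{obs:circ}
If $F\subseteq\der(H\cup F)$, then $F\subseteq\der(H)$.
\end{observation}
\begin{proof}
We show by induction on $t$ that $\der(H\cup F)$ and $\der(H)$ have the same signals of round $t$. If this holds for earlier rounds, the signals of $F$ from earlier rounds are in $\der(H)$. Hence every $(H\cup F)$-supported history of length $t-1$ is $H$-supported.
\end{proof}

A \emph{script} is a finite set of nodes, each with a prescribed history of length at most $R$, together with some prescribed links. A node whose history has length $t$ is \emph{active} in rounds $1,\dots,t$ and \emph{leaves} in round $t+1$. The prescribed links of round $t$ form a simple graph on the active nodes. For every active node, the messages of its prescribed neighbors must form a sub-multiset of its $N_t$. The rest of $N_t$ is its \emph{deficit}.

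\begin{lemma}
\label{lem:complete}
Suppose that a script and a set $H$ of signals satisfy the following in every round $t\le R$.
\begin{enumerate}
\item[(i)] Every message $m$ in a deficit has $(t,m)\in\der(H)$.
\item[(ii)] Every component of the prescribed graph contains a node with a nonempty deficit.
\item[(iii)] For every $(t,m)\in H$, three nodes of the script leave in round $t$ and send $m$ in that round.
\end{enumerate}
Then one can add nodes with types in $\cU$ and obtain an always-connected network in which every node of the script has its prescribed history. Any number of further nodes with types in $\cU$ may be included.
\end{lemma}

\begin{proof}
Process the rounds from $R$ down to $1$. Each node that we add is given an $H$-supported history, and its deficit in an active round is its entire multiset. In round $t$, consider each active node $v$ and each message $m$ that occurs $j\ge1$ times in its deficit.

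If $(t,m)\in\der(H)$, add $j$ new nodes with an $H$-supported history of length $t-1$ that sends $m$, and link them to $v$ in round $t$. Otherwise $v$ is an added node by (i), so $(t,m)\in H$ and $j\le3$. Link $v$ to $j$ of the three nodes given by (iii). New nodes are active only in earlier rounds, so the process ends with finitely many nodes.

Now include the further nodes, which are never active. In each round, put a path through all nodes that are not active. By construction every added active node has a neighbor on this path, and by (ii) so does every component of the prescribed graph. Thus the graph is connected, and it is simple.

By induction on $t$, each node has its prescribed history for as long as it is active. Indeed, all its neighbors in round $t$ are active or leaving, so they send the messages that their prescribed histories determine. After round $R$, use the complete graph.
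\end{proof}

\subsection{A Covering Inequality}

A \emph{$\rho$-random} subset of a finite set $\Omega$ contains each element independently with probability $\rho$. For a family $\cA$ of subsets of $\Omega$, let $P_\rho(\cA)$ be the probability that a $\rho$-random subset is in $\cA$, and let $d(H,\cA)=\min_{G\in\cA}|G\setminus H|$.

\begin{lemma}
\label{lem:cover}
Let $0<\rho\le1/2$, and let $\cA_1,\dots,\cA_q$ be nonempty families of subsets of $\Omega$, each closed under taking supersets. Then some set that belongs to all of them has size at most
\[
2\rho|\Omega|+\sum_{j=1}^q\log\frac1{P_\rho(\cA_j)}\ .
\]
\end{lemma}

\begin{proof}
Let $H$ be $2\rho$-random. We first show that every such family $\cA$ satisfies
\begin{equation}
\label{eq:tal}
\mathbb E\,2^{d(H,\cA)}\le 1/P_\rho(\cA)\ .
\end{equation}
We use induction on $|\Omega|$, the empty case being trivial. Fix $z\in\Omega$ and put
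\[
\cA^0=\{G\subseteq\Omega\setminus\{z\}:G\in\cA\},\qquad
\cA^1=\{G\subseteq\Omega\setminus\{z\}:G\cup\{z\}\in\cA\}.
\]
Write $P_\rho(\cA^1)=\beta>0$ and $P_\rho(\cA^0)=\alpha\beta$, where $0\le\alpha\le1$. Then $P_\rho(\cA)=\beta(\rho+(1-\rho)\alpha)$.

If $z\in H$, then $d(H,\cA)\le d(H\setminus\{z\},\cA^1)$. Otherwise $d(H,\cA)$ is at most $1+d(H,\cA^1)$, and also at most $d(H,\cA^0)$ when $\alpha>0$. By the induction hypothesis it therefore suffices to prove
\[
\bigl(2\rho+(1-2\rho)\min\{1/\alpha,2\}\bigr)\bigl(\rho+(1-\rho)\alpha\bigr)\le1\ .
\]
The left side increases with $\alpha$ on $[0,1/2]$, so assume $\alpha\ge1/2$. With $u=1-\alpha$, it equals
\[
\frac{1-2\rho u}{\alpha}\,(\alpha+\rho u)\le(1-2\rho u)(1+2\rho u)\le1\ .
\]
This proves~\eqref{eq:tal}.

By Jensen's inequality, $\mathbb E\,d(H,\cA_j)\le\log(1/P_\rho(\cA_j))$. Add to $H$ a nearest member of each $\cA_j$. The resulting set belongs to all the families, and its expected size obeys the stated bound.
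\end{proof}

\section{Counting with Narrow Links}
\label{sec:count}

Let $n$ be sufficiently large, and fix an algorithm that uses $b$-bit messages, where $M=2^b\le n^{1/4}$. Here and in Section~\ref{sec:explain}, $\cU$ consists only of the supervised type.

The adversary organizes nodes into \emph{units} of four nodes, which will always have equal histories. There are $J$ \emph{source units} and $y$ \emph{listener units}. We treat two cases.
\begin{enumerate}
\item[(a)] $b=1$ and $1\le\ell\le n/2$. Let $J=y=\lfloor n/16\rfloor$, and form all units from supervised nodes. The remaining nodes, including all supervisors, form a fixed path called the \emph{core}. One end of this path is the \emph{gateway}.
\item[(b)] $\sqrt n\le\ell\le n/2$, and $n,\ell$ are multiples of $4$. The supervisors form the $J=\ell/4$ source units, and the other nodes form the $y=(n-\ell)/4$ listener units. There is no core.
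\end{enumerate}
For a sufficiently small absolute constant $c_0\in(0,1)$, set
\[
R=\left\lfloor\frac{c_0J\sqrt n}{M^2\log^{3/2}n}\right\rfloor,\qquad
q=\left\lfloor\sqrt{\frac n{\log n}}\right\rfloor,\qquad
g=\left\lfloor\frac yq\right\rfloor,\qquad
\rho=\frac{24M\ln n}{q}\ .
\]
Let $\Omega=\{1,\dots,R\}\times\Sigma$. Then $|\Omega|=RM\le n^2$, $\rho\le1/2$, and $g=\Theta(\sqrt{n\log n})$.

Split the listener units into $q$ \emph{groups} of $g$ or $g+1$ units. For each group $j$, independently draw a $\rho$-random set $G_j\subseteq\Omega$. This is the only randomness. Every other choice below is made by a fixed rule.

In a given round, a message is \emph{popular} if at least a fraction $1/(4M)$ of all listener units send it. It is \emph{frequent} if at least a fraction $1/(4M)$ of the units of some group send it. Popular messages are frequent, and every group contains a unit that sends a frequent message. To \emph{join} two units is to place a perfect matching between them.

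In round $t\le R$ the adversary looks at the messages about to be sent and does the following.
\begin{enumerate}
\item Choose a popular message $r_t$, the \emph{reference}, by the rule of Section~\ref{sec:ref}.
\item For each message $m$ sent by some unit, put one cycle through the nodes of all units that send $m$.
\item For each message $m\ne r_t$ sent by some unit, make one join:
\begin{enumerate}
\item[(i)] If some source unit sends $m$, join the first such unit to a listener unit that sends $r_t$ and lies in a group $j$ with $(t,m)\in G_j$. If there is no such listener unit, \emph{abort}.
\item[(ii)] Otherwise, if $m$ is frequent, join a listener unit that sends $m$ to one that sends $r_t$.
\item[(iii)] Otherwise, join a listener unit that sends $m$ to a unit of its own group that sends a frequent message.
\end{enumerate}
\item In case (a), attach the gateway:
\begin{enumerate}
\item[(i)] If it sends $r_t$, link it to the four nodes of a listener unit that sends $r_t$.
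\item[(ii)] If it sends the other bit and so does some source unit, link it to the four nodes of the listener unit used in Step 3(i).
\item[(iii)] Otherwise all source units send $r_t$, since there are only two messages. Link the gateway to all $4J$ of their nodes.
\end{enumerate}
\end{enumerate}

\subsection{Analysis of the Adversary}

Let $A$ be the set of signals $(t,m)$ such that $m\ne r_t$ and some source unit sends $m$ in round $t$. A \emph{contact} of a listener unit is a message that each of its nodes receives through Step 3 or 4, together with the round in which this happens.

\begin{claim}
\label{cl:basic}
As long as the adversary does not abort, the following hold.
\begin{enumerate}
\item[(1)] Every graph is simple and connected, and the nodes of a unit have equal histories.
\item[(2)] The references determine the histories of the source units and the core, and hence the set $A$.
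\item[(3)] A node of a listener unit receives each message at most three times per round. Together the listener units have at most $2M$ contacts per round.
\item[(4)] Every signal received by a unit of group $j$ is frequent, or belongs to $G_j\cap A$, or is sent by a unit of group $j$.
\end{enumerate}
\end{claim}

\begin{proof}
Steps 3(i) and 3(ii) attach a cycle to the cycle of $r_t$. Step 3(iii) attaches the cycle of a message that is not frequent to the cycle of a frequent one. So the joins form a tree on the cycles, and Step 4 attaches the core. All four nodes of a unit receive the same multiset. This proves (1).

A node of a source unit receives its own message twice. It also receives $r_t$ if its unit is selected in Step 3(i), and the message of the gateway in Step 4(iii). From outside the core, the gateway receives $4$ or $4J$ copies of $r_t$. Which of these occurs depends only on $r_t$ and the messages of the source units and the gateway. Induction on $t$ gives (2).

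A node of a listener unit receives a given message at most twice from its cycle or once from a join, and at most once from the gateway. There are at most $M-1$ joins, each giving at most two contacts, and Step 4 gives at most one. This proves (3). Part (4) follows by inspecting the steps, since $r_t$ is frequent.
\end{proof}

Theorem~\ref{thm:explain} in the next section provides a choice of $G_1,\dots,G_q$ for which the adversary does not abort, and a set $H$ with
\begin{equation}
\label{eq:H}
H\subseteq A,\qquad |H|\le J/3,\qquad (t,r_t)\in\der(H)\ \text{ for all }t\le R\ .
\end{equation}
With this we can prove the main result.

\begin{theorem}
\label{thm:count}
Consider a deterministic algorithm that knows $\ell$ and $\cT$, may use unlimited memory, and solves \textsc{Size Bound} on all $\cT$-connected networks with $\ell$ supervisors. Its worst-case running time on $n$ nodes is
\begin{enumerate}
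\item[(a)] $\Omega\bigl(\cT(n/\log n)^{3/2}\bigr)$, if it uses one-bit messages and $1\le\ell\le n/2$;
\item[(b)] $\Omega\bigl(\cT\ell\sqrt n/(4^b\log^{3/2}n)\bigr)$, if it uses $b$-bit messages with $1\le b\le\frac14\log n$, if $\sqrt n\le\ell\le n/2$, and if $n,\ell$ are multiples of $4$.
\end{enumerate}
The same bounds hold for \textsc{Counting} and \textsc{All-to-all Communication}.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:T} we may take $\cT=1$. Fix an execution and a set $H$ satisfying~\eqref{eq:H}. We show that no node of a source unit outputs within $R$ rounds.

Form a script with the following nodes:
\begin{itemize}
\item the nodes of the core, with their histories of length $R$;
\item for each source unit, three nodes with its history of length $R$;
\item for each $(t,m)\in H$, three nodes with the first $t-1$ rounds of the history of a source unit that sends $m$ in round $t$.
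\end{itemize}
Call the nodes of the last two kinds \emph{copies}. There are $3J+3|H|\le4J$ of them. In case (b), add supervisors with histories of length $0$ until there are $4J=\ell$ supervisors. In case (a), all $\ell$ supervisors are already in the core.

In round $t$ prescribe the following links. Keep the path of the core. For each $(t,m)\in A$, put a cycle through all active copies that send $m$; there are at least three. If Step 4(iii) was used in round $t$, link the gateway to all active copies.

Every deficit consists of copies of $r_t$. A copy that sends $r_t$ lacks two. A copy that sends another message lacks one if its unit was selected in Step 3(i), and none otherwise. The gateway lacks four, except that under Step 4(iii) it lacks $4J$ minus the number of active copies. The other core nodes lack nothing. So condition (i) of Lemma~\ref{lem:complete} follows from~\eqref{eq:H}.

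Each prescribed cycle contains the copies of the unit selected in Step 3(i), and each copy that sends $r_t$ has a nonempty deficit. The gateway either has a nonempty deficit or is linked to copies that send $r_t$. This gives condition (ii). Condition (iii) holds by construction.

Lemma~\ref{lem:complete} now yields arbitrarily large networks, with exactly $\ell$ supervisors, in which the history of length $R$ of every source unit occurs. If a source unit output a number within $R$ rounds, that number would also be output in a network whose size exceeds it. Hence the running time is more than $R$. Substituting $J$ and $M$ gives both bounds.
\end{proof}

\section{Deriving the References from Few Signals}
\label{sec:explain}

It remains to establish~\eqref{eq:H}. Put
\[
w=\lceil12M\ln n\rceil,\qquad z=4RMw/g\ .
\]
For large $n$ we have $qw\le n$ and $4M\ln n\le q$.

Apart from its contacts, a listener unit receives only two copies of its own message in each round. Its history is therefore determined by its contacts. A \emph{record} with $k$ slots is a list of triples (slot, round, message), with the round at most $R$ and the message in $\Sigma$. Reading the triples of a slot as contacts, a record describes $k$ histories of supervised nodes. For a fixed $k\le n$, the number of records with at most $x$ triples is at most $(n^3+1)^x\le n^{4x}$.

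\subsection{Choosing the References}
\label{sec:ref}

We need few possible sequences of references. An \emph{expert} is a record with $w$ slots and at most $z/q$ triples. Its \emph{prediction} for round $t$ is the message of $\Sigma$ sent in that round by the largest number of its histories. Ties are broken by a fixed order, here and below.

Initially all experts are \emph{alive}. In round $t$, take the message predicted by the largest number of alive experts. If it is popular, let it be $r_t$. Otherwise count a \emph{mistake}, remove all alive experts that predict it, and try again.

\begin{lemma}
\label{lem:ref}
This rule always finds a reference. Over all choices of $G_1,\dots,G_q$ without an abort, it produces at most $n^{2z}$ sequences $(r_1,\dots,r_R)$.
\end{lemma}

\begin{proof}
Suppose that $t-1$ rounds have been completed. We show that some expert predicts a popular message in each of the rounds $1,\dots,t$. Such an expert is not removed in any of them, so the rule finds $r_t$.

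Draw $w$ listener units uniformly and independently. By Claim~\ref{cl:basic}(3), the expected number of their contacts so far is at most $2RMw/y\le z/(2q)$. So with probability at least $1/2$ their record is an expert.

The prediction of this record in any round up to $t$ is sent by at least $k=\lceil w/M\rceil$ of the drawn units. For a fixed round and a fixed message that is not popular, this has probability at most
\[
\binom wk\Bigl(\frac1{4M}\Bigr)^k\le\Bigl(\frac e4\Bigr)^{k}\le n^{-3}\ .
\]
There are at most $n^2$ signals, so all these predictions are popular with probability at least $1-1/n$. The required expert therefore exists.

Each mistake removes at least a fraction $1/M$ of the alive experts. There are initially at most $n^{4z/q}$, and one always remains. So there are at most $M\cdot(4z/q)\ln n\le z$ mistakes. Given the number of mistakes in each round, the rule can be replayed without knowing the execution. Hence there are at most $(R+1)^z\le n^{2z}$ sequences.
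\end{proof}

\subsection{Analysis of the Groups}

\begin{lemma}
\label{lem:abort}
The adversary aborts with probability at most $1/n$.
\end{lemma}

\begin{proof}
The messages of round $t$ and the reference $r_t$ depend only on which signals of earlier rounds belong to the sets $G_j$. At least $y/(4M)\ge qg/(4M)$ listener units send $r_t$, and they occupy at least $q/(8M)$ groups. For a fixed $m$, the conditional probability that none of these groups has $(t,m)\in G_j$ is at most $e^{-\rho q/(8M)}=n^{-3}$. Sum over the at most $n^2$ signals.
\end{proof}

\begin{lemma}
\label{lem:sample}
In every execution without an abort, one can choose $w$ units from each group, with repetitions, such that the chosen units have at most $z$ contacts in total and every frequent signal is sent by one of them.
\end{lemma}

\begin{proof}
Choose the units uniformly and independently within each group. The expected number of contacts, counted with repetitions, is at most $2RMw/g=z/2$. So the first condition holds with probability at least $1/2$. A given frequent signal is missed with probability at most $e^{-w/(4M)}\le n^{-3}$. So the second condition fails with probability at most $1/n$.
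\end{proof}

\begin{theorem}
\label{thm:explain}
For some choice of $G_1,\dots,G_q$, the adversary does not abort and there is a set $H$ satisfying~\eqref{eq:H}.
\end{theorem}

\begin{proof}
For each execution without an abort, fix a sample as in Lemma~\ref{lem:sample}. The \emph{transcript} of the execution consists of its references and the record of this sample, which has $w$ slots for each group. By Lemma~\ref{lem:ref} there are at most $n^{2z}\cdot n^{4z}$ transcripts. By Lemma~\ref{lem:abort}, some transcript $\tau$ occurs with probability at least $n^{-6z}/2$. Fix $\tau$. It determines
\begin{itemize}
\item the set $A$, by Claim~\ref{cl:basic}(2);
\item the set $F$ of all signals sent by sampled units;
\item for each $j$, the set $E_j$ of all signals received by the sampled units of group $j$.
\end{itemize}
Define
\[
\cA_j=\bigl\{G\subseteq\Omega:\ E_j\subseteq\cl\bigl((G\cap A)\cup F\bigr)\bigr\}\ .
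\]
This family depends only on $\tau$ and is closed under taking supersets.

Consider any execution with transcript $\tau$. All its frequent signals are in $F$. By parts (3) and (4) of Claim~\ref{cl:basic} and induction on the round, every history in group $j$ is $((G_j\cap A)\cup F)$-supported. Therefore $G_j\in\cA_j$ for all $j$. The sets $G_j$ are independent, so
\[
\prod_{j=1}^qP_\rho(\cA_j)\ \ge\ \Pr[\text{the transcript is }\tau]\ \ge\ \frac{n^{-6z}}2\ .
\]
Lemma~\ref{lem:cover} gives one set $H^*$ that belongs to all the $\cA_j$ and satisfies
\[
|H^*|\le2\rho RM+6z\log n+1\le C\,\frac{RM^2\log^{3/2}n}{\sqrt n}+1
\]
for an absolute constant $C$. If $c_0\le1/(6C)$, this is at most $J/6+1\le J/3$.

Let $H=H^*\cap A$. Every signal received by a sampled unit lies in $\cl(H\cup F)$ and is received at most three times. So the sampled histories are $(H\cup F)$-supported, which gives $F\subseteq\der(H\cup F)$. By Observation~\ref{obs:circ}, $F\subseteq\der(H)$. In any execution with transcript $\tau$ the references are frequent, and hence belong to $F$. This proves~\eqref{eq:H}.
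\end{proof}

\section{Delivering the Inputs when the Number of Supervisors is Unknown}
\label{sec:deliver}

If neither $n$ nor $\ell$ is known, multiplicities cannot be computed~\cite{KM22}, but \textsc{Input Delivery} remains solvable. Forwarding all known inputs takes at most $\cT n$ rounds.

With logarithmic messages and memory, apart from a round counter, one can use repeated flooding as in~\cite{KLO10}. For $N=1,2,4,\dots$, run $N$ floods of $\cT N$ rounds each. A node enters its input into a flood unless it has already output a value at least as large for the current $N$. It forwards the smallest value seen in the flood, if any, and outputs it at the end. Only true inputs are ever output, and all are output once $N\ge n$. This takes $O(\cT n^2)$ rounds. We show that no algorithm does much better.

\begin{theorem}
\label{thm:deliver}
Fix a constant $c>0$ and let $B=\lceil c\rceil+5$. Consider a deterministic algorithm that solves \textsc{Input Delivery} on all $\cT$-connected networks, knowing neither $n$ nor $\ell$. Suppose that on $n$ nodes with inputs from $\{1,\dots,n^2\}$, either its messages have at most $c\log n$ bits, or each node retains at most $c\log n$ bits between rounds besides its type and the round number. Then its worst-case running time is $\Omega(\cT n^2/\log^Bn)$.
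\end{theorem}

\begin{proof}
Take $\cT=1$ and $R=n^2$, and let $n$ be large. Under either assumption, at most $n^{c+3}$ messages can be sent in a given round, over all executions on $n$ nodes with such inputs. So at most $n^{c+5}$ signals occur in these executions.

\emph{Messages as sets of tokens.}
For $a\in\{1,\dots,n^2\}$, let $\cU_a$ be the set of all types with input in $\{1,\dots,n^2\}\setminus\{a\}$, supervisors included. Let $D_a$ be the set $\der(\emptyset)$ for $\cU=\cU_a$. Define
\[
K(t,m)=\{a:(t,m)\notin D_a\}\ .
\]
At any moment of an execution, let $\kappa_v$ consist of the input of node $v$ and the elements of $K(t,m)$ for all signals $(t,m)$ that $v$ has received.

Suppose that $a\notin\kappa_v$. Then the history of $v$ is $\emptyset$-supported for $\cU_a$, so the next signal of $v$ is in $D_a$. Moreover, apply Lemma~\ref{lem:complete} to the script that consists of $v$ alone, with $H=\emptyset$. It shows that this history occurs in a network without the input $a$. We can give that network at least $n$ nodes, including supervisors and supervised nodes. Hence $v$ has not output $a$.

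Thus $v$ outputs only elements of $\kappa_v$, and the set $K_v$ attached to the signal it is about to send satisfies $K_v\subseteq\kappa_v$. By induction, all these sets consist of actual inputs.

\emph{The sets are small.}
Let $I$ be a uniformly random $n$-element subset of $\{1,\dots,n^2\}$. A fixed set with more than $B$ elements lies in $I$ with probability at most $n^{-B-1}$. Since $n^{c+5}n^{-B-1}<1$, we can fix $I$ so that it contains no set $K(t,m)$ of size more than $B$, for any of the signals counted above. Give the nodes the distinct inputs in $I$, and make one node a supervisor. Then $|K_v|\le B$ throughout the first $R$ rounds.

\emph{The adversary.}
For each node $v$, draw an independent $1/(4B)$-random set $Q_v\subseteq I$. Let $h=\lceil(4B+4)\log n\rceil+1$. Call a choice of distinct nodes $v_1,\dots,v_h$ and disjoint sets $P_1,\dots,P_h\subseteq I$ of size at most $B$ \emph{bad} if, for all $i\ne j$, the set $P_i$ meets $Q_{v_j}$ or $P_j$ meets $Q_{v_i}$.

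For a fixed choice, these $\binom h2$ events are independent and each has probability at most $1/2$. There are at most $n^{(2B+1)h}$ choices, so a bad one exists with probability at most $n^{-h}$. By a Chernoff bound, we can therefore fix the sets $Q_v$ so that no choice is bad and the potential
\[
\Phi=\sum_v|Q_v\setminus\kappa_v|
\]
is initially at least $n^2/(8B)$. Delivery is complete only when $\Phi=0$.

In a given round, call a pair $\{u,v\}$ \emph{free} if $K_u$ misses $Q_v\setminus\kappa_v$ and $K_v$ misses $Q_u\setminus\kappa_u$. The adversary links all free pairs, and connects the resulting components by a tree of further links. Free links do not change $\Phi$. Each further link decreases it by at most $2B$.

There are at most $B!\,h^B$ components. Otherwise, pick one node from each component and pad their sets $K_v$ to size $B$ with distinct dummy elements. By the sunflower lemma~\cite{ER60}, any family of more than $B!(h-1)^B$ sets of size $B$ contains $h$ sets whose pairwise intersections are all equal. The padded sets are distinct, because two nodes with equal sets $K_v$ form a free pair. We thus get nodes $v_1,\dots,v_h$ in different components with $K_{v_i}=Z\cup P_i$, where the $P_i$ are disjoint. No pair of these nodes is free, and $Z\subseteq\kappa_{v_i}$ for all $i$. So this choice is bad, a contradiction.

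Hence $\Phi$ decreases by $O(\log^Bn)$ per round, and the bound follows.
\end{proof}

\section{Discussion and Open Problems}

Theorem~\ref{thm:count} shows that the linear running time of history trees cannot be achieved over narrow links, however much the nodes can store. Theorem~\ref{thm:deliver} shows that, when $\ell$ is unknown, small memory alone costs a factor of almost $n$.

The main remaining question from~\cite{KM22} is whether \textsc{Counting} takes superlinear time when $\ell$ is known and messages have $c\log n$ bits for an arbitrary constant $c$. Our adversary needs many nodes to send equal messages, so it does not reach that range. With a unique leader, we do not know a superlinear bound even for two-bit messages. The only obstacle in our proof is Step 4(iii), which uses the fact that there are just two messages. For one-bit messages, the complexity of \textsc{Counting} now lies between $(n/\log n)^{3/2}$ and $n^3\log n$.

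\end{document}
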